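\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GG}{\mathit{GG}_{\mathcal{M}\sigma}}
\newcommand{\CG}{\mathit{CG}_{\mathcal{M}B}}
\newcommand{\AGG}{\mathit{AGG}_{\mathcal{M}B}}
\newcommand{\AGGp}{\mathit{AGG}^{+}_{\mathcal{M}B}}
\newcommand{\ext}{\mathit{extend}}
\newcommand{\card}{\mathit{card}}
\newcommand{\rv}[2]{\mathsf{#1}.\mathit{#2}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\title{Relational \textit{d}-Separation:\\ A Corrected Theorem with a Short Proof}
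\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maier, Marazopoulou, and Jensen assert that \textit{d}-separation on the abstract ground graph of a relational model is sound and complete for its ground graphs.
Completeness is known to fail.
We show that soundness fails as well.
We repair the graph and give a short proof of soundness for every acyclic model and every query.
We also prove that the graph without its intersection variables is both sound and complete when skeletons are forests.
Finally, we show that no algorithm is sound and complete over all skeletons: relational \textit{d}-separation is undecidable.
\end{abstract}

\section{Introduction}

A relational model defines one Bayesian network, or ground graph, for each network of entities to which it is applied.
The main theorem of \citet[Theorem~5.4]{mmj} states that a single lifted graph, the \textit{abstract ground graph}, displays exactly the \textit{d}-separations common to all of these networks.

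We do not prove that theorem as stated, because it is false.
\citet{lh15} refuted its completeness half, and we refute its soundness half.
In its place, we prove corrected forms of both halves by short arguments.

This paper contributes:
\begin{itemize}
\item Counterexamples to each half of the theorem, including one for each in the schema of the original paper's running example (Section~\ref{sec:agg})
\item A repaired abstract ground graph that is sound for all acyclic models, queries, and skeletons (Sections~\ref{sec:repair} and~\ref{sec:correct})
\item A sound and complete criterion for all acyclic models and queries when the skeletons are forests (Section~\ref{sec:correct})
\item A proof that no algorithm is sound and complete over all skeletons (Section~\ref{sec:undecidable})
\end{itemize}

As in the original paper, the plan is to carry a \textit{d}-connection from one graph to the other, edge by edge.
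Two choices shorten the argument.
We carry walks instead of paths, so we never track descendants of colliders or repeated nodes.
We also view each ground edge from its point nearest the base item.
This gives one lemma about edges, proved by one induction, where the original uses three lemmas about relational paths and a six-case abstraction theorem.
No result of the original paper is used.

\section{Example}
\label{sec:example}

Consider the organization schema of \citet{mmj}.
Employees ($\mathsf{E}$) develop products ($\mathsf{P}$) in a many-to-many relationship.
A business unit ($\mathsf{U}$) may fund many products, and each product has at most one funder.
We write paths in this schema by their entity classes alone.

Suppose that the success of a product depends on the competence of those who develop the \textit{other} products of its unit:
\begin{equation}
\label{eq:sibling}
\rv{PUPE}{Competence}\to\rv{P}{Success}.
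\end{equation}
Is an employee's competence independent of the success of her own products?
The abstract ground graph says that it is.
Now let Sally develop both Laptop and Tablet, and let Devices fund both.
Sally develops a product other than Laptop in Laptop's unit, so her competence is a direct cause of Laptop's success.

The abstract ground graph records this effect under the path $\mathsf{EPUP}$.
But a traversal never revisits an item, and from Sally it has already met Laptop at $\mathsf{EP}$.
The edge is therefore attached to the wrong variable.
The main step of our repair accounts for such early arrivals.

\section{Concepts of Relational Data and Models}

The definitions in this section are those of \citet{mmj}, restated in the language of graphs.

\begin{definition}[Schema and skeleton]
A \textit{schema} has finitely many entity classes and relationship classes, each with finitely many attributes.
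Each relationship class $R$ has two or more distinct participating entity classes $E$, each with a cardinality $\card(R,E)\in\{\textsc{one},\textsc{many}\}$.
A \textit{skeleton} $\sigma$ is a finite bipartite graph of \textit{items}, each an instance of some class.
The neighbors of an instance of $R$ are one instance of each participating class.
If $\card(R,E)=\textsc{one}$, an instance of $E$ has at most one neighbor of class $R$.
\end{definition}

\begin{definition}[Relational path]
A \textit{relational path} is a sequence $[I_0,\dots,I_n]$ of classes in which (1) each consecutive pair consists of a relationship class and one of its participants, and (2) a consecutive triple $[I,I',I]$ occurs only if $I'$ is an entity class with $\card(I,I')=\textsc{many}$.
It has $n$ \textit{hops}.
\end{definition}

We write $U^{-1}$ for the reverse of $U$.
If $U$ ends with the class that begins $V$, then $UV$ is their concatenation with that class written once.
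A path in a graph has no repeated vertex, whereas a walk may repeat vertices and edges.
The \textit{type} of a path in a skeleton is its sequence of classes.
It is always a relational path, since only an entity with cardinality \textsc{many} can have two neighbors of one class.

\begin{definition}[Terminal set]
Let $P=[I_0,\dots,I_n]$ be a sequence of classes, and let $b$ be an item of class $I_0$.
Layer $0$ is $\{b\}$.
Layer $k$ consists of the items of class $I_k$ that are adjacent to layer $k-1$ and lie in no earlier layer.
The \textit{terminal set} $P|_b$ is layer $n$.
\end{definition}

The exclusion of earlier layers is called \textit{bridge burning}.
With a base item $b$ fixed, we call $P$ a \textit{name} of $i$ if $i\in P|_b$.
Three facts follow at once.
\begin{itemize}
\item[(N1)] If $P$ names $i$, some path from $b$ to $i$ has type $P$: trace back through the layers, which are disjoint. In particular, names are relational paths.
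\item[(N2)] The type of a shortest path from $b$ to $i$ names $i$: an item at distance $k$ from $b$ cannot appear before layer $k$.
\item[(N3)] No name of $i$ is a proper prefix of another, because the layers are disjoint.
\end{itemize}

\begin{definition}[Relational model and ground graph]
A \textit{relational variable} $P.X$ with \textit{perspective} $B$ pairs a relational path $P$ starting at $B$ with an attribute $X$ of its last class.
A \textit{model} $\M$ is a schema with finitely many \textit{dependencies} $D.X\to[I].Y$, where $D$ is a relational path starting at $I$.
It is \textit{acyclic} if the arrows $X\to Y$ between attributes form no directed cycle.
The \textit{ground graph} $\GG$ has a node $i.X$ for each item $i$ and each of its attributes $X$.
It has an edge $i.X\to j.Y$ whenever $i\in D|_j$ for a dependency $D.X\to[I].Y$.
\end{definition}

For a set $\mathbf{W}$ of relational variables, let $\mathbf{W}|_b=\{i.X : P.X\in\mathbf{W},\ i\in P|_b\}$.
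All models below are acyclic.
Every edge of every directed graph we build lies over an arrow between attributes, so these graphs are acyclic too.

\section{Relational \textit{d}-Separation}

An occurrence of a node on a walk is a \textit{collider} if it is interior and both adjacent edges point into it.
All other occurrences, including the endpoints, are \textit{non-colliders}.
A path is \textit{d-connecting} given $\Z$ if its non-colliders lie outside $\Z$ and each collider has a descendant, possibly itself, in $\Z$.
Sets $\X$ and $\Y$ are \textit{d-separated} by $\Z$ if no such path, even of length zero, joins them.
This is the usual definition, extended to sets that overlap.
Our counterexamples involve only disjoint sets.

\begin{definition}[Relational \textit{d}-separation]
Let $\X,\Y,\Z$ be sets of relational variables with perspective $B$.
The query $(\X,\Y\mid\Z)$ \textit{holds in} $\sigma$ if, for every item $b$ of class $B$, $\X|_b$ and $\Y|_b$ are \textit{d}-separated by $\Z|_b$ in $\GG$.
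It is a \textit{relational d-separation} if it holds in every skeleton.
\end{definition}

Call a walk \textit{open} given $\Z$ if its colliders lie in $\Z$ and its non-colliders do not.
The next lemma is the standard criterion behind the Bayes-ball algorithm \citep{shachter}.

\begin{lemma}
\label{lem:walk}
In a directed acyclic graph, finite or infinite, two nodes are joined by a d-connecting path given $\Z$ if and only if they are joined by an open walk given $\Z$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app}.

\subsection{The Original Abstract Ground Graph}
\label{sec:agg}

\begin{definition}[Extending relational paths]
For relational paths $P,Q,D$, write $P\in\ext(Q,D)$ if there are $G,U,V$, possibly with zero hops, such that
\[
Q=GU,\qquad P=GV,\qquad D=U^{-1}V.
\]
\end{definition}

This is the original \textit{extend} method, with the length of $U$ as the pivot.
Note that $P\in\ext(Q,D)$ if and only if $Q\in\ext(P,D^{-1})$.

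\begin{definition}[Core graph and abstract ground graph]
The nodes of the \textit{core graph} $\CG$ are the relational variables with perspective $B$.
It has an edge $P.X\to Q.Y$ whenever $P\in\ext(Q,D)$ for a dependency $D.X\to[I].Y$.
The \textit{abstract ground graph} $\AGG$ adds an \textit{intersection variable} $P.X\cap P'.X$ whenever neither of $P,P'$ is a prefix of the other.\footnote{This is the meaning of the original requirement that the two paths differ at some point. See Lemma~4.1 and Example~5.1 of \citet{mmj}, and Section~3.2.1 of \citet{lh15}. By (N3), no other pair can intersect.}
This node inherits the parents and children that $P.X$ and $P'.X$ have in the core graph.
\end{definition}

Let $\bar{\mathbf{W}}$ consist of $\mathbf{W}$ and all intersection variables with a constituent in $\mathbf{W}$.
The original theorem asserts that
\begin{equation}
\label{eq:claim}
\text{$\bar\Z$ \textit{d}-separates $\bar\X$ and $\bar\Y$ in $\AGG$}
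\iff
\text{$(\X,\Y\mid\Z)$ holds in every skeleton.}
\end{equation}
Soundness is the forward implication, and completeness is the converse.

\begin{example}[Soundness fails]
\label{ex:unsound}
Let \eqref{eq:sibling} be the only dependency.
Take $\X=\{\rv{E}{Competence}\}$, $\Y=\{\rv{EP}{Success}\}$, and $\Z=\emptyset$.
Every path from $\mathsf{E}$ has the prefix $\mathsf{E}$, and every path from $\mathsf{E}$ to $\mathsf{P}$ has the prefix $\mathsf{EP}$.
Hence $\bar\X=\X$ and $\bar\Y=\Y$.
All edges run from competence to success, so a collider-free path between these two nodes would be a single edge.
There is no such edge, because $\ext(\mathsf{EP},\mathsf{PUPE})=\{\mathsf{EPUPE}\}$.
Thus the left side of \eqref{eq:claim} is true.
In the skeleton of Section~\ref{sec:example}, however, $\mathsf{PUPE}|_{\text{Laptop}}=\{\text{Sally}\}$.
A ground edge therefore joins $\X|_{\text{Sally}}$ to $\Y|_{\text{Sally}}$, and the right side is false.
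The same data refute Lemma~5.2 of \citet{mmj}. $\square$
\end{example}

\begin{example}[Soundness fails without repeated classes]
\label{ex:triple}
Join entity classes $A$ and $C$ by one-to-one relationships $R_1,R_2,R_3$, and take the dependencies
\[
[C,R_1,A].X\to[C].W,\qquad [C,R_2,A].Y\to[C].W.
\]
Write paths from $A$ by their relationship indices, so that $\langle31\rangle=[A,R_3,C,R_1,A]$.
Let $\X=\{[A].X\}$, $\Y=\{[A].Y\}$, and $\Z=\{\langle3\rangle.W,\langle31\rangle.X,\langle32\rangle.Y\}$.

In the abstract ground graph, $W$-nodes are sinks and all other nodes are sources.
An open walk from $[A].X$ to $[A].Y$ must therefore alternate between sources outside $\bar\Z$ and sinks in $\bar\Z$.
The only child of $[A].X$ in $\bar\Z$ is $\langle1\rangle.W\cap\langle3\rangle.W$.
Its parents outside $\bar\Z$ are $[A].X$ and $\langle12\rangle.Y$, and these two have the same children.
So no open walk reaches $[A].Y$.

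Now join two entities $a,c$ by all three relationships.
Then $\Z|_a=\{c.W\}$, and the ground path $a.X\to c.W\leftarrow a.Y$ is \textit{d}-connecting. $\square$
\end{example}

\begin{example}[Completeness fails]
\label{ex:incomplete}
The running model of \citet{mmj} has the dependencies
\begin{gather*}
\rv{PE}{Competence}\to\rv{P}{Success},\qquad
\rv{UP}{Success}\to\rv{U}{Revenue},\\
\rv{U}{Revenue}\to\rv{U}{Budget},\qquad
\rv{EPU}{Budget}\to\rv{E}{Salary},\qquad
\rv{E}{Competence}\to\rv{E}{Salary}.
\end{gather*}
Let $\X=\{\rv{EPEP}{Success}\}$, $\Y=\{\rv{EPU}{Budget}\}$, and $\Z=\{\rv{EPU}{Revenue}\}$.
A ground path from $\X|_b$ reaches a budget in $\Y|_b$ through that unit's revenue or through a salary.
The revenue is a non-collider in $\Z|_b$, and the salary is a childless collider outside $\Z|_b$.
So the query holds in every skeleton.
Yet the abstract ground graph contains the \textit{d}-connecting path
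\[
\rv{EPEP}{Success}\to\rv{EPEPU}{Revenue}\to\rv{EPEPU}{Budget}\cap\rv{EPU}{Budget}.\qquad\square
\]
\end{example}

\subsection{Repairing the Abstraction}
\label{sec:repair}

In Example~\ref{ex:unsound}, a traversal arrives early.
In Example~\ref{ex:triple}, a collider needs three names: one for each edge and one that places it in $\Z$.
The repair addresses both problems.

\begin{definition}[Shortcut]
To \textit{delete a loop} from a sequence of classes is to replace a segment $[I,\dots,I]$ by $[I]$.
A \textit{shortcut} of $D$ is a relational path obtained from $D$ by deleting zero or more loops.
\end{definition}

\begin{definition}[Repaired abstract ground graph]
The graph $\AGGp$ has a node $S.X$ for each attribute $X$ and each set $S$ of one, two, or three relational paths from $B$ to the class of $X$, none a prefix of another.
It has an edge $S.X\to T.Y$ whenever $P\in\ext(Q,D')$ for some $P\in S$, some $Q\in T$, and some shortcut $D'$ of the path $D$ of a dependency $D.X\to[I].Y$.
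In this graph, $\bar{\mathbf{W}}$ is the set of nodes $S.X$ with $P.X\in\mathbf{W}$ for some $P\in S$.
\end{definition}

\begin{example}
The path $\mathsf{PUPE}$ has the shortcut $\mathsf{PE}$, which supplies the edge missing in Example~\ref{ex:unsound}.
The repaired graph also keeps the motivating separation of the original paper.
In the model of Example~\ref{ex:incomplete}, condition on $\rv{EP}{Success}$ and $\rv{EPE}{Competence}$.
The neighbors of $\rv{E}{Competence}$ are the sink $\rv{E}{Salary}$ and the node $\rv{EP}{Success}$, whose other parents are all sources in $\bar\Z$.
So $\rv{E}{Competence}$ is separated from every revenue node. $\square$
\end{example}

\subsection{Proof of Correctness}
\label{sec:correct}

The following lemma shows that every ground edge in the component of $b$ appears in the repaired graph between actual names of its two ends.

\begin{lemma}
\label{lem:edge}
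Let $i\in D|_j$, where $j$ is connected to $b$ in the skeleton.
Then $i$ has a name $P$ and $j$ has a name $Q$ such that $P\in\ext(Q,D')$ for some shortcut $D'$ of $D$.
\end{lemma}

\begin{proof}
By (N1), there is a path $\pi$ of type $D$ from $j$ to $i$.
Let $m$ be an item of $\pi$ nearest to $b$, and let $G$ be the type of a shortest path from $b$ to $m$.
We claim that each item $w$ of $\pi$ has a name $GV$, where $V$ arises by deleting loops from the type of the part of $\pi$ leading from $m$ to $w$.

For $w=m$, this is (N2).
Suppose that it holds for $w$, and let $w'$ be the next item of $\pi$ away from $m$.
Append the class of $w'$ to $V$ to obtain $V'$.
Since $w'$ is adjacent to $w$, it lies either in the last layer of $GV'$ or in an earlier one.
So some prefix of $GV'$ names $w'$.
This prefix includes all of $G$, because $w'$ is no closer to $b$ than $m$ is.
It is therefore $GV''$, where $V''$ is $V'$ or is $V'$ with a final loop deleted.
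This proves the claim.

Thus $j$ and $i$ have names $Q=GU$ and $P=GV$, where $U^{-1}V$ arises from $D$ by deleting loops.
As long as $U$ and $V$ have the same first hop, move that hop into $G$.
This leaves $P$ and $Q$ unchanged and deletes one more loop from $U^{-1}V$.
At the end, $D'=U^{-1}V$ is a relational path: $U$ and $V$ are parts of names, and the triple centered at their junction, if there is one, has different ends.
\end{proof}

\begin{theorem}
\label{thm:sound}
The repaired graph is sound.
For every acyclic model $\M$ and all sets $\X,\Y,\Z$ with perspective $B$, if $\bar\Z$ d-separates $\bar\X$ and $\bar\Y$ in $\AGGp$, then $(\X,\Y\mid\Z)$ holds in every skeleton.
\end{theorem}

\begin{proof}
Suppose that the query fails for some $\sigma$ and $b$.
By Lemma~\ref{lem:walk}, $\GG$ has a walk $i_0.X_0,\dots,i_n.X_n$ from $\X|_b$ to $\Y|_b$ that is open given $\Z|_b$.
All its items are connected to $b$ by (N1).
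Apply Lemma~\ref{lem:edge} to each edge, and let $S_k$ collect the names given to $i_k$ by the edges adjacent to position $k$.
Add to $S_0$ a name witnessing membership in $\X|_b$, and add to $S_n$ a name witnessing membership in $\Y|_b$.
At each collider, add a name witnessing membership in $\Z|_b$.

Each $S_k$ consists of one to three names of $i_k$, so $S_k.X_k$ is a node of $\AGGp$ by (N3).
These nodes form a walk from $\bar\X$ to $\bar\Y$ with the same edge directions as the ground walk.
Its colliders lie in $\bar\Z$ by construction.
Its non-colliders do not, since $S_k.X_k\in\bar\Z$ implies $i_k.X_k\in\Z|_b$.
The walk is open, so by Lemma~\ref{lem:walk}, $\bar\Z$ does not \textit{d}-separate $\bar\X$ and $\bar\Y$.
\end{proof}

For skeletons without cycles, we obtain an equivalence and need no intersection variables.
The schema itself may have cycles.

\begin{theorem}
\label{thm:forest}
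The core graph is sound and complete for forests.
For every acyclic model $\M$ and all sets $\X,\Y,\Z$ with perspective $B$, $\Z$ d-separates $\X$ and $\Y$ in $\CG$ if and only if $(\X,\Y\mid\Z)$ holds in every skeleton that is a forest.
\end{theorem}

\begin{proof}
In a forest, (N1) and (N2) show that $i\in D|_j$ exactly when the path from $j$ to $i$ exists and has type $D$.
So each item $i$ connected to $b$ has a unique name $P$.
The map $i.X\mapsto P.X$ has $\X|_b,\Y|_b,\Z|_b$ as the preimages of $\X,\Y,\Z$.
By Lemma~\ref{lem:walk}, it suffices to carry walks across this map in both directions.

\textbf{Soundness}:
Take a ground edge with $i\in D|_j$, and let $m$ be the item nearest to $b$ on the path from $j$ to $i$.
Let $G,U,V$ be the types of the paths from $b$ to $m$, from $m$ to $j$, and from $m$ to $i$.
Then $j$ has name $GU$, $i$ has name $GV$, and $D=U^{-1}V$.
So ground edges map to core edges, and open walks map to open walks.

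\textbf{Completeness}:
Take an open walk in $\CG$ whose variables have at most $h$ hops.
Grow a finite tree from a root $b$ of class $B$, using fresh items throughout.
Give each relationship instance its missing participants.
Give each entity at depth less than $h$, for each relationship class in which its class participates, a total of one neighbor if the cardinality is \textsc{one} and three if it is \textsc{many}.

Suppose that $j$ has name $Q$ and that $P\in\ext(Q,D)$ has at most $h$ hops.
Write $Q=GU$, $P=GV$, and $D=U^{-1}V$.
Climb from $j$ to its ancestor named $G$, and then descend along the classes of $V$ without retracing an edge.
Each downward step must avoid at most two neighbors: the parent and, at the first step, the child leading to $j$.
If neither has the required class, any neighbor of that class will do.
Otherwise $P$ or $D$ contains a triple $[I,I',I]$ centered here, so the cardinality is \textsc{many} and there are three candidates.
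We arrive at an item $i$ with name $P$ and $i\in D|_j$.

Thus each edge of the walk lifts to the ground graph from any item named by its head.
Replacing $D$ by $D^{-1}$ gives the same for its tail.
Taking $j=b$ and $D=P$ provides an item for the first node.
The whole walk therefore lifts, one edge at a time, to an open ground walk.
\end{proof}

The two theorems bound relational \textit{d}-separation from both sides:
\[
\text{separated in }\AGGp
\ \Longrightarrow\
\text{holds in every skeleton}
\ \Longrightarrow\
\text{separated in }\CG.
\]
When the two graphs agree, we recover the original statement.

\begin{corollary}
\label{cor}
If no dependency path repeats a class and $\AGG$ has no intersection variables, then \eqref{eq:claim} is true for every query with perspective $B$.
\end{corollary}

\begin{proof}
Each dependency path is its own only shortcut, and no set of two or three paths forms a node.
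Hence $\AGGp=\AGG=\CG$.
\end{proof}

The corollary covers two entity classes joined by one relationship, viewed from either entity class, with dependencies that cross the relationship at most once.
In particular, it justifies the bivariate orientation example in Section~9 of \citet{mmj}.

Both theorems give finite tests for finite queries.
Suppose that the query has paths of at most $h$ hops, the dependencies have at most $d$ hops, and there are $a$ attributes.
Every node of an open walk leads to an endpoint or a collider by a directed path of fewer than $a$ edges.
Its relational path (in the core graph) or its distance from $b$ (in a ground graph) therefore has at most $h+(a-1)d$ hops.
The names built in Lemma~\ref{lem:edge} exceed that distance by at most $d$.
So both theorems remain true when the lifted graphs are restricted to paths of at most $h+ad$ hops.

\section{Exact Relational \textit{d}-Separation Is Undecidable}
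\label{sec:undecidable}

Could a better repair be both sound and complete over all skeletons?
The next theorem rules out any such repair that yields an algorithm.
It is not needed for the results above.

\begin{theorem}
\label{thm:undecidable}
No algorithm decides, given an acyclic model and a finite query, whether the query holds in every skeleton.
This remains true when all relationships are binary and every attribute is a source or a sink of the model.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app}.

\medskip
The idea is that bridge burning lets one ground edge certify that a square in the skeleton closes.
A \textit{d}-connecting path can chain together arbitrarily many such edges, and so can certify a grid that records a computation.

\section{Model Assumptions and Related Work}

\textit{Earlier corrections}:
The closest work is that of \citet{lh15}.
They removed intersection variables and edges that no skeleton realizes, and they disproved completeness with a schema of five entity classes and three relationships, two of them ternary.
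Removing nodes and edges preserves separations, so Examples~\ref{ex:unsound} and~\ref{ex:triple} also apply to their revised graph.
We know of no earlier counterexample to the soundness of the separation criterion, and of no earlier undecidability result.

\textit{Degree conditions}:
\citet[Proposition~1]{aaz} state that the abstract ground graph is sound and complete when every entity has degree greater than one.
This condition is not sufficient.
Every entity in the skeleton of Example~\ref{ex:unsound} has degree two, and the query of Example~\ref{ex:incomplete} holds in all skeletons.

\textit{Other approaches}:
\citet{lh16a} learn relational models from a restricted family of queries under weaker faithfulness assumptions.
\citet{lh16b} characterize Markov equivalence under an alternative to bridge burning called path semantics, and they also describe an item by the set of relational paths that reach it.
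Our results concern bridge burning only.
Like the original paper, we exclude self-relationships and cyclic models.

\textit{Borrowed techniques}:
The tree in Theorem~\ref{thm:forest} is an instance of the familiar lifting of walks to a covering tree.
The proof of Theorem~\ref{thm:undecidable} follows the tradition of encoding machines in grids \citep{berger} and uses the usual encoding of a computation as a string of rows of equal length \citep{ms}.

\section{Discussion}

The original theorem combines soundness, completeness, and validity over all skeletons, and it was meant to support an algorithm.
Theorem~\ref{thm:undecidable} shows that no algorithm has all three properties.
Theorem~\ref{thm:sound} gives up completeness, and Theorem~\ref{thm:forest} gives up skeletons with cycles.
A separation in the repaired graph is a guarantee for every ground graph, and a connection in the core graph comes with an explicit witness.

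Between the two lie queries, such as the one in Example~\ref{ex:incomplete}, that neither test settles.
Our reduction relies on dependency paths that repeat a class.
We leave open whether relational \textit{d}-separation is decidable without them.

\appendix
\section{Proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Given a \textit{d}-connecting path, insert at each collider outside $\Z$ a detour down a shortest directed path to $\Z$ and back.
The result is an open walk.

Conversely, suppose that an open walk exists.
Take a shortest walk with the same endpoints whose non-colliders avoid $\Z$ and whose colliders have descendants in $\Z$.
If a node $v$ occurs twice, cut out the part between two occurrences.
If $v$ is now a non-collider, one of those occurrences was a non-collider, so $v\notin\Z$.
If $v$ is now a collider, then either its first occurrence was a collider or the removed part began with an edge out of $v$.
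In the latter case, acyclicity forces that part to contain a collider, and the first one is a descendant of $v$.
Either way, $v$ has a descendant in $\Z$.
The shorter walk thus has the same properties, which is a contradiction.
So the shortest walk is a path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Given a Turing machine with a one-way infinite tape, we construct a query that fails in some skeleton exactly when the machine halts on blank input.

\medskip\noindent
\textbf{Computations as strings}:
Let $\Gamma$ be a finite alphabet with distinct letters $\alpha,\beta,\gamma,\omega$.
Let $f:\Gamma^3\to\Gamma\setminus\{\alpha,\beta\}$ take the value $\gamma$ exactly when its first argument is $\alpha$.
For each $n\ge2$, define a sequence by
\begin{equation}
\label{eq:seq}
c_0=\alpha,\qquad c_1=\dots=c_n=\beta,\qquad c_{k+n}=f(c_{k-1},c_k,c_{k+1})\quad(k\ge1).
\end{equation}
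The letter $\gamma$ occurs only at position $n+1$.
Cut $c_1c_2\cdots$ into rows of length $n$, and choose $\Gamma$ and $f$ as follows.
Let $f(\beta,\beta,\cdot)$ be a blank, $f(\beta,\gamma,\cdot)$ a separator, and $f(\gamma,\text{blank},\cdot)$ a blank scanned in the initial state.
Otherwise $f$ copies separators and $\omega$ and performs one step of the machine.
It discards a head that moves onto a separator, and it writes $\omega$ upon halting.
From the third row on, the rows simulate the machine on $n-1$ tape squares.

If the machine does not halt, $\omega$ never occurs.
If it halts, then for all large $n$ the letter $\omega$ occurs and persists in its column.
In that case $c_m=\omega$ for some $n\equiv2$ and $m\equiv1\pmod5$.

\medskip\noindent
\textbf{The schema}:
The entity classes are $B$, $C$, and $K_a$ for $a\in\mathbb{Z}_5$.
Instances of the $K_a$ are \textit{cells}, and the base item $b$ has class $B$.
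The relationships are:
\begin{itemize}
\item $S_a$ between $K_a$ and $K_{a+1}$, and $V_a$ between $K_a$ and $K_{a+2}$. These are one-to-one, so they define partial injections $s$ and $v$ on cells, which raise the index by $1$ and $2$.
\item $H_a$ between $B$ and $K_a$, and $O_a$ between $C$ and $K_a$, with cardinality \textsc{one} at $K_a$ and \textsc{many} at the other end. A cell joined to $b$ by $H_a$ is \textit{live}. Cells joined to the same instance of $C$ are \textit{siblings}.
\item $T_{a,x}$ between $B$ and $K_a$ for each letter $x\ne\gamma$, many-to-many, and a single one-to-one relationship $T_{3,\gamma}$ between $B$ and $K_3$. A cell joined to $b$ by $T_{a,x}$ \textit{carries} $x$. It \textit{has letter} $x$ if it carries $x$ and nothing else. At most one cell carries $\gamma$.
\end{itemize}
Call a cell $i$ \textit{good} if:
\begin{itemize}
\item[(G1)] $s^{-1}(i)$ and $s^{-1}v^{-1}s^{-1}v(i)$ exist and are live.
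\item[(G2)] $s^{-1}(i)$, $i$, $s(i)$, $v(i)$ exist and have letters $x$, $y$, $z$, $f(x,y,z)$, where $y\ne\alpha$. If $x=\alpha$, then $y=z=\beta$. If $x=\beta$, then $y\in\{\beta,\gamma\}$.
\end{itemize}
Each cell mentioned here is reached from $i$ without repeating a class, so bridge burning plays no part in these tests.
For each $a$, goodness in $K_a$ is therefore a Boolean combination of finitely many conditions $i\in P|_b$.
Write it in disjunctive normal form, including in each conjunction the positive literal stating that $s^{-1}(i)$ is live.

\medskip\noindent
\textbf{The model and query}:
Give each $K_a$ attributes $\In$ and $\Out$.
For each conjunction, with positive literals $i\in P_1|_b,\dots,i\in P_r|_b$, add fresh attributes and dependencies within the cell that form a \textit{chain}
\[
\In\to A_1\leftarrow A'_1\to A_2\leftarrow\cdots\to A_r\leftarrow A'_r\to\Out.
\]
Put each $P_k.A_k$ in $\Z$, and put $P.A'_r$ in $\Z$ for each negative literal $i\notin P|_b$.
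Then a cell has a chain with unblocked interior exactly when it is good.

Next, define the relational paths
\begin{align*}
F_a&=[B,H_a,K_a,S_a,K_{a+1}],\\
\Lambda_a&=[K_{a+1},V_{a+1},K_{a+3},S_{a+3},K_{a+4},V_{a+2},K_{a+2},S_{a+1},K_{a+1}],\\
J_a&=[K_{a+1},O_{a+1},C,O_{a+1},K_{a+1}],\\
D_a&=[K_a,H_a,B]\,F_a\Lambda_aJ_a.
\end{align*}
Add the dependencies $D_a.\In\to[K_a].\Out$.
Put $[B,H_a,K_a].\Out$, $F_aJ_a.\In$, and $F_a\Lambda_aJ_a.\In$ in $\Z$.
Finally, give $K_0$ an attribute $\mathit{Start}$ and $K_1$ an attribute $\mathit{Stop}$, each a parent of $\Out$ in its own cell, and let
\[
\X=\{[B,T_{0,\alpha},K_0].\mathit{Start}\},\qquad
\Y=\{[B,T_{1,\omega},K_1].\mathit{Stop}\}.
\]
Every attribute is a source or a sink.
So a path from $\X|_b$ to $\Y|_b$ is \textit{d}-connecting exactly when its sinks lie in $\Z|_b$ and its sources do not.
In particular, it uses $\Out$ only at live cells.

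\medskip\noindent
\textbf{Edges between cells}:
Let $t=s^{-1}v^{-1}svs$.
Fix a live cell $j$ of class $K_a$, and let $L$ be the set of the other live cells of that class.
Traversing $D_a$ from $j$ reaches $b$ and then $L$.
The first two layers of class $K_{a+1}$ are $s(L)$ and $t(L)\setminus s(L)$.
Hence, among cells of class $K_{a+1}$,
\begin{equation}
\label{eq:D}
i\in D_a|_j\iff i\notin s(L)\cup t(L)\text{ and $i$ has a sibling in }t(L)\setminus s(L).
\end{equation}

Suppose that $i\in D_a|_j$ and $i.\In\notin\Z|_b$.
We claim that $j$ is the only live cell with $i\in D_a|_j$.
Let $L^+=L\cup\{j\}$, and let $w\in t(L)$ be a sibling of $i$.
If $i$ were outside $s(L^+)\cup t(L^+)$, it would lie in $F_aJ_a|_b$ when $w\in s(L^+)$, and in $F_a\Lambda_aJ_a|_b$ otherwise.
Both contradict $i.\In\notin\Z|_b$.
So $i$ is $s(j)$ or $t(j)$, and \eqref{eq:D} excludes $i$ from $D_a|_{j'}$ for every other live $j'$.

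\medskip\noindent
\textbf{If the query fails, the machine halts}:
A \textit{d}-connecting path begins with $i_0.\mathit{Start}\to i_0.\Out$.
The cell $i_0$ carries $\alpha$, so it is not good, and the path must continue to $i_1.\In$ for some $i_1\in D_0|_{i_0}$.
By the claim, it cannot go directly to another $\Out$ node.
It therefore crosses a chain to $i_1.\Out$.
From there, another chain would lead back to $i_1.\In$, and a $\mathit{Start}$ node is always a dead end.
So the path either ends at $\mathit{Stop}$ or continues to some $i_2.\In$, and so on.
We obtain live cells $i_0,\dots,i_m$ with $i_{k+1}\in D_k|_{i_k}$, where the index of $D$ is taken modulo $5$.
The cells $i_1,\dots,i_m$ are good, and $i_m$ has letter $\omega$.

By (G1), $s^{-1}(i_{k+1})$ is live, so \eqref{eq:D} forces it to be $i_k$.
Thus $i_{k+1}=s(i_k)$.
For $1\le k<m$, the cell $u=s^{-1}v^{-1}s^{-1}v(i_{k+1})$ is also live, and $t(u)=s^{-1}(i_{k+1})=i_k$.
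Since $i_k\in D_{k-1}|_{i_{k-1}}$, \eqref{eq:D} forces $u=i_{k-1}$.
This says that
\begin{equation}
\label{eq:square}
v(i_{k+1})=svs(i_{k-1})=sv(i_k).
\end{equation}

By (G2), the letters of $i_0,i_1,\dots$ begin with $\alpha$, then $n\ge2$ copies of $\beta$, then $\gamma$.
The cell $v(i_1)$ also has letter $\gamma$, so $v(i_1)=i_{n+1}$.
By \eqref{eq:square} and induction, $v(i_k)=i_{k+n}$ for $1\le k\le m-n$.
Now (G2) shows that the letters satisfy \eqref{eq:seq}.
Hence $c_m=\omega$, and the machine halts.

\medskip\noindent
\textbf{If the machine halts, the query fails}:
Choose $n\equiv2$ and $m\equiv1\pmod5$ with $c_m=\omega$, and choose a multiple $N$ of $5$ with $N>m+n$.
Take live cells $0,\dots,N-1$, where cell $k$ has class $K_{k\bmod5}$ and letter $c_k$.
Set $s(k)=k+1$ and $v(k)=k+n$ modulo $N$, and join all these cells to one instance of $C$.
The cells $1,\dots,m$ are good.
For each $a$, add six fresh cells along a path of type $[K_a,S_a,K_{a+1}]\Lambda_a$.
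Make the first of them live, and join the last to the instance of $C$.

On the numbered cells, $t=s$.
So for $j=k<m$ in \eqref{eq:D}, the set $t(L)\setminus s(L)$ consists of the last cell of one fresh path, and $k+1\notin s(L)\cup t(L)$.
Hence $k+1\in D_k|_k$.
Moreover, $(k+1).\In\notin\Z|_b$, because $k+1$ lies in $F_k|_b$, an earlier layer of both $F_kJ_k$ and $F_k\Lambda_kJ_k$.
The path that starts at $0.\mathit{Start}$, passes through $0.\Out$, crosses an unblocked chain in each of the cells $1,\dots,m$, and ends at $m.\mathit{Stop}$ is therefore \textit{d}-connecting.
\end{proof}

\end{document}
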